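\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bphi}{\boldsymbol{\phi}}

\title{A Short Proof of the Sufficient Optimality Condition for Service Chain Forwarding and Computation Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative edge computing, each node divides its traffic among its neighbors and its own processor.
Minimizing the total cost over these fractions is a non-convex problem.
For service chain applications with convex differentiable link and processor costs, Zhang, Liu and Yeh proved that a feasible strategy is nevertheless globally optimal if every node selects only directions of least marginal cost, even for stages at which it carries no traffic.
We give a short, self-contained proof of this theorem at full strength.
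Traffic and marginal costs solve two adjoint linear equations, and the hypothesis gives one vector inequality.
After the costs are bounded by their tangents, a single multiplication by the traffic vector of a competing strategy ends the proof.
The argument is a form of classical weak duality, but needs no flow-domain reformulation, complementary slackness, path decomposition or loop-freeness.
It also compares strategies with different input rates.
For concave differentiable utilities, this yields the congestion control version of the theorem without an extended network.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many applications at the network edge are \emph{service chains}: their data must undergo several tasks in a fixed order before the result reaches a destination.
A vertically split neural network is one example.
When the tasks can run at different devices, forwarding and computation offloading have to be decided together, since all applications compete for the same links and processors.

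Zhang, Liu and Yeh \cite{ZLY24} study this problem on an arbitrary topology with convex, congestion-dependent costs.
Their variables are the fractions of traffic that each node sends in each direction.
The total cost is not convex in these fractions, and a Karush--Kuhn--Tucker (KKT) point can be worse than the optimum by an arbitrary factor.
Their main theorem \cite[Theorem~2]{ZLY24} states that a modified condition, with the traffic factor deleted from each partial derivative, does imply global optimality.
This is the condition that their distributed algorithm is designed to reach.

The proof in \cite[Appendix~B]{ZLY24} passes to an equivalent problem in flow variables and differentiates along a segment.
It then carries an inequality through a series of summations over nodes and stages, and goes through the series a second time to obtain an equality.

In this paper, we stay with the forwarding variables.
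Let $P$ be the matrix of forwarding fractions, $r$ the input rates, $t$ the traffic, $p$ the marginal costs, and $c$ the average marginal price of one step.
Then
\[
  t(I-P)=r, \qquad (I-P)p=c .
\]
For a competing strategy, marked by $\dagger$, the optimality condition gives $(I-P^\dagger)p\le c^\dagger$.
Multiplying this by $t^\dagger$ is all that is needed beyond the tangent inequality for convex functions.

The paper contributes the following.
\begin{itemize}
\item We prove \cite[Theorem~2]{ZLY24} from the definitions, for convex differentiable costs and under no additional hypothesis. The recursion for the marginal costs is derived rather than quoted.
\item The same lines give a lower bound on the cost of every feasible strategy at every input rate. For concave differentiable utilities, we deduce the congestion control result \cite[Theorem~5]{ZLY24}, whose proof is omitted there.
\end{itemize}
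The underlying principle, weak duality, is classical, and our claim is a shorter derivation.
We do not treat the stability and algorithmic convergence statements of \cite{ZLY24}.

Section~\ref{sec:related} reviews earlier arguments.
Section~\ref{sec:chain} contains the model, the proof, and a comparison with those arguments.
Section~\ref{sec:extension} adds congestion control.

\section{Related Works}
\label{sec:related}

\noindent\textbf{Node-based routing and offloading.}
The condition and its first proof, for routing alone, are due to Gallager \cite{Gal77}.
Xi and Yeh \cite{XY08} carried them to wireless networks with power and congestion control.
Zhang, Liu and Yeh added one computation step in \cite{ZLY22} and service chains in \cite{ZLY24}.
These proofs are the closest to ours.
In particular, the use of convexity in the loads, the weighting of local inequalities by the competitor's traffic, and the identity written $tc=rp$ in our notation all come from this line of work.

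\vspace{0.5\baselineskip}
\noindent\textbf{Convex network flows.}
Treating a node together with a processing stage as one vertex is the known layered graph construction; see, e.g., Zhang et al.\ \cite{ZSLTM}.
On that graph, optimality of a flow can be certified by node potentials and complementary slackness \cite{Roc84}, or by showing that it uses only paths of minimum first derivative length \cite[Section~5.5]{BG92}.
The interpretation of potentials as sensitivities to the input is also standard.

\vspace{0.5\baselineskip}
\noindent\textbf{Markov decision processes.}
Our matrix notation is borrowed from dynamic programming.
The inequality $p\le c^\dagger+P^\dagger p$ is the stopping test of Howard's policy iteration \cite{How60}, and pairing it with visit frequencies is weak duality for the linear programming formulation going back to Manne \cite{Man60}.
The corresponding identity is known as the performance difference lemma \cite{KL02}.
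For discounted processes with concave utilities, Barakat et al.\ \cite{BCYTB} combine the tangent inequality with a consequence of that lemma to obtain global optimality.

No result from these works is used as a step in our proofs.

\section{Offloading of Service Chain Applications}
\label{sec:chain}

\subsection{Formulation}
\label{sec:model}

The model is that of \cite{ZLY24}, with node and stage merged into one index.

\vspace{0.5\baselineskip}
\noindent\textbf{Applications and states.}
The network is a finite directed graph $(\mathcal V,\mathcal E)$.
Each application $a$ in a finite set has a chain of $K_a$ tasks and a destination $d_a\in\mathcal V$.
A packet of application $a$ that is at node $i$ and has completed $k$ tasks is in \emph{state} $x=(i,a,k)$, where $0\le k\le K_a$.
The states $(d_a,a,K_a)$ are \emph{exits}, where packets leave the network.

At any other state $x=(i,a,k)$, the set $J(x)$ of \emph{directions} consists of the nodes $j$ with $(i,j)\in\mathcal E$, together with the local processor, denoted by $0$, if $k<K_a$.
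Direction $j$ leads to the state
\[
  s(x,j)=\begin{cases}
    (j,a,k), & j\ne0,\\
    (i,a,k+1), & j=0.
  \end{cases}
\]
At an exit, $J(x)=\emptyset$.

\vspace{0.5\baselineskip}
\noindent\textbf{Strategy and traffic.}
A \emph{strategy} $\bphi$ assigns a probability vector $(\phi_{xj})_{j\in J(x)}$ to each non-exit state.
We put $\phi_{xj}=0$ for $j\notin J(x)$.
Let $P$ be the square matrix with $P_{x,s(x,j)}=\phi_{xj}$ for $j\in J(x)$, and with all other entries zero.

The input is a row vector $r\ge0$, with entry $r_i(a)$ at $(i,a,0)$ and zero at the other states.
The traffic at a state is its input plus what other states send to it.
Hence the row vector $t\ge0$ of traffic rates satisfies $t=r+tP$, that is,
\begin{equation}
  t(I-P)=r. \label{eq:traffic}
\end{equation}

\noindent\textbf{Communication and computation costs.}
Let $L_{(a,k)}$ be the packet size at stage $(a,k)$, and let $w_i(a,k)$ be the work that node $i$ needs to apply the next task to such a packet.
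The loads on link $(i,j)$ and processor $i$ are
\begin{equation}
\begin{aligned}
  F_{ij}&=\sum\nolimits_{a,k} L_{(a,k)}\,t_{(i,a,k)}\,\phi_{(i,a,k),j},\\
  G_i&=\sum\nolimits_{a,k} w_i(a,k)\,t_{(i,a,k)}\,\phi_{(i,a,k),0}.
\end{aligned}
\label{eq:loads}
\end{equation}
Their costs are $D_{ij}(F_{ij})$ and $C_i(G_i)$.
The functions $D_{ij},C_i:[0,\infty)\to\mathbb R\cup\{+\infty\}$ are convex, and differentiable on the intervals where they are finite (one-sidedly at endpoints).
An infinite value expresses a capacity limit.

\vspace{0.5\baselineskip}
\noindent\textbf{Problem formulation.}
A strategy is \emph{feasible for $r$} if it has a traffic vector $t\ge0$ satisfying \eqref{eq:traffic} with finite total cost.%
\footnote{Loops are allowed. If \eqref{eq:traffic} has several such solutions, any one may be taken as the traffic of $\bphi$; the results hold for every choice. The monotonicity of the costs assumed in \cite{ZLY24} is not needed.}
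The problem is
\begin{equation}
  \min_{\bphi\text{ feasible for }r}\ 
  T=\sum_{(i,j)\in\mathcal E}D_{ij}(F_{ij})+\sum_{i\in\mathcal V}C_i(G_i).
  \label{eq:problem}
\end{equation}

\subsection{Optimality Conditions}
\label{sec:optimality}

\noindent\textbf{Marginal costs.}
Fix a feasible $\bphi$.
At its loads, the \emph{price} of direction $j$ at $x=(i,a,k)$ is
\[
  \ell_{xj}=\begin{cases}
    L_{(a,k)}D'_{ij}(F_{ij}), & j\ne0,\\
    w_i(a,k)\,C'_i(G_i), & j=0.
  \end{cases}
\]
Let $c$ be the column vector with $c_x=\sum_{j\in J(x)}\phi_{xj}\ell_{xj}$.
The \emph{marginal cost} $p_x$, written $\partial T/\partial t_i(a,k)$ in \cite{ZLY24}, is the derivative of $T$ with respect to extra traffic injected at $x$, with $\bphi$ held fixed.

\begin{lem}
\label{lem:marginal}
If the marginal costs exist at all states, their column vector $p$ satisfies
\begin{equation}
  (I-P)p=c. \label{eq:marginal}
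\end{equation}
\end{lem}
\begin{proof}
An injection of rate $\varepsilon$ at $x$ changes the traffic by $\varepsilon u_x$, where $u_x(I-P)$ is the $x$-th unit row vector.
Since such a $u_x$ exists for every $x$, the matrix $I-P$ is invertible, and the $u_x$ are the rows of its inverse.
By \eqref{eq:loads} and the chain rule, $p_x=u_xc$.
Thus $p=(I-P)^{-1}c$.
\end{proof}

Written as $p=c+Pp$, equation \eqref{eq:marginal} is the recursion by which \cite{ZLY24} computes the marginal costs.
It is the only property of $p$ that we use.
(The Appendix shows that allowing infinite marginal costs adds no cases.)

\vspace{0.5\baselineskip}
\noindent\textbf{Sufficient condition.}
The \emph{modified marginal} of direction $j$ at $x$ is
\[
  \delta_{xj}=\ell_{xj}+p_{s(x,j)}.
\]
The condition of \cite{ZLY24} requires, for all $x$ and $j\in J(x)$, that
\begin{equation}
  \phi_{xj}>0\ \Longrightarrow\ \delta_{xj}=\min_{j'\in J(x)}\delta_{xj'}.
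  \label{eq:condition}
\end{equation}
Its other clause, that unused directions have at least the minimum value, holds automatically.

\begin{theo}
\label{thm:main}
In the model of Section~\ref{sec:model}, let $\bphi$ be feasible for $r$, with cost $T$.
Let $p$ be its vector of marginal costs, or any real solution of \eqref{eq:marginal}, and suppose that \eqref{eq:condition} holds.
If $\bphi^\dagger$ is feasible for an input $r^\dagger$ and has cost $T^\dagger$, then
\begin{equation}
  T^\dagger\ \ge\ T+(r^\dagger-r)\,p. \label{eq:support}
\end{equation}
In particular, taking $r^\dagger=r$, the strategy $\bphi$ is a global optimal solution to \eqref{eq:problem}.
\end{theo}

\begin{proof}
Mark the matrix, traffic and loads of $\bphi^\dagger$ by $\dagger$.
Put $c^\dagger_x=\sum_j\phi^\dagger_{xj}\ell_{xj}$, keeping the prices of $\bphi$.
A convex function lies above its tangents, so by \eqref{eq:loads},
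\begin{align*}
  T^\dagger-T
  &\ge \sum\nolimits_{(i,j)} D'_{ij}(F_{ij})\,(F^\dagger_{ij}-F_{ij})\\
  &\quad+\sum\nolimits_i C'_i(G_i)\,(G^\dagger_i-G_i)
  \ =\ t^\dagger c^\dagger-tc.
\end{align*}
By \eqref{eq:condition}, no average of the $\delta_{xj}$ over $j$ is smaller than the one taken by $\bphi$.
Therefore, by \eqref{eq:marginal},
\[
  p_x=\sum\nolimits_j\phi_{xj}\delta_{xj}
  \le\sum\nolimits_j\phi^\dagger_{xj}\delta_{xj}
  =(c^\dagger+P^\dagger p)_x ,
\]
where both sums are empty at an exit.
Thus $c^\dagger\ge(I-P^\dagger)p$.
Since $t^\dagger\ge0$, equations \eqref{eq:marginal} and \eqref{eq:traffic} give
\[
  t^\dagger c^\dagger-tc
  \ge t^\dagger(I-P^\dagger)p-t(I-P)p
  =r^\dagger p-rp. \qedhere
\]
\end{proof}

The last assertion of Theorem~\ref{thm:main} is \cite[Theorem~2]{ZLY24}.
The single-step result \cite[Theorem~1]{ZLY24} is the case in which every $K_a$ equals $1$.

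\subsection{Perspective on Earlier Proofs}
\label{sec:perspective}

\noindent\textbf{Why the traffic factor is deleted.}
Without assuming \eqref{eq:condition}, the same calculation with $r^\dagger=r$ gives
\[
  T^\dagger-T\ \ge\ \sum\nolimits_{x,j}
  t^\dagger_x\,\delta_{xj}\,(\phi^\dagger_{xj}-\phi_{xj}).
\]
The partial derivatives of $T$ are $\partial T/\partial\phi_{xj}=t_x\delta_{xj}$ \cite{Gal77,ZLY24}.
So $T$ satisfies the gradient inequality of a convex function, except that its own traffic $t_x$ is replaced by the competitor's traffic $t^\dagger_x$.
A competitor may use states with $t_x=0$, where the KKT condition says nothing.
Condition \eqref{eq:condition} covers those states too.

\vspace{0.5\baselineskip}
\noindent\textbf{What the proof leaves out.}
Our proof uses the optimality condition once, to compare two averages.
The equality needed for $\bphi$ itself, $tc=t(I-P)p=rp$, is just associativity of the matrix product and does not depend on that condition.
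This removes the following steps from the arguments of Section~\ref{sec:related}.
\begin{enumerate}
\item The proof in \cite{ZLY24} sets up a flow-domain problem, interpolates in it, shifts the stage index inside multiple sums, and repeats the derivation with equality. Here the flow-domain problem, the interpolation and the second pass are absent, and computation steps need no separate treatment.
\item A proof by potentials converts both strategies into arc flows. It checks two facts, dual feasibility and complementary slackness, and then proves or cites the sufficiency theorem for convex flows. Here there are no arc flows, and only the first fact is checked, in averaged form.
\item A proof by shortest paths decomposes the competing flow into paths and cycles. A proof through the performance difference lemma sums along the competitor's trajectories, which calls for discounting or termination. Here $I-P^\dagger$ is never inverted, and a competitor with loops needs no extra argument.
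\end{enumerate}
All of these arguments, including ours, rest on the same duality.
The saving is largest against the first, and is modest against the second, which is already short.

\section{Extension: Congestion Control and Fairness}
\label{sec:extension}

Now let each input rate $r_i(a)$ be chosen in an interval $[0,\bar r_i(a)]$, with a concave differentiable utility $U_{ia}$.
Pairs with $\bar r_i(a)=0$ involve no choice and are ignored.
The problem becomes
\begin{equation}
  \max_{r,\ \bphi\text{ feasible for }r}\ 
  \sum\nolimits_{i,a}U_{ia}(r_i(a))-T.
  \label{eq:utility}
\end{equation}
In \cite{ZLY24} it is converted to cost minimization on a network with virtual nodes and links.
Since \eqref{eq:support} already compares different inputs, we can argue directly.

\begin{theo}
\label{thm:utility}
Let $r$, $\bphi$ and $p$ satisfy the hypotheses of Theorem~\ref{thm:main}, with $0\le r_i(a)\le\bar r_i(a)$.
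Suppose that each $U_{ia}$ is concave on $[0,\bar r_i(a)]$ and differentiable at $r_i(a)$, and that
\begin{equation}
\begin{aligned}
  p_{(i,a,0)}&\le U'_{ia}(r_i(a)) &&\text{if } r_i(a)>0,\\
  p_{(i,a,0)}&\ge U'_{ia}(r_i(a)) &&\text{if } r_i(a)<\bar r_i(a).
\end{aligned}
\label{eq:admission}
\end{equation}
Then $(r,\bphi)$ is a global optimal solution to \eqref{eq:utility}.
\end{theo}
\begin{proof}
Let $(r^\dagger,\bphi^\dagger)$ be any competitor, and put $h=r^\dagger_i(a)-r_i(a)$.
If $h<0$ the first line of \eqref{eq:admission} applies, and if $h>0$ the second does.
In all cases, concavity gives
\[
  U_{ia}(r^\dagger_i(a))-U_{ia}(r_i(a))
  \le U'_{ia}(r_i(a))\,h\le p_{(i,a,0)}\,h .
\]
Summing over $(i,a)$, the gain in utility is at most $(r^\dagger-r)p$.
By \eqref{eq:support}, this is at most the increase $T^\dagger-T$ in cost.
\end{proof}

The two cases of \eqref{eq:admission} are those in which the admitted fraction, respectively the rejected fraction, is positive.
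Theorem~\ref{thm:utility} therefore gives \cite[Theorem~5]{ZLY24}.

\section{Conclusion}
\label{sec:conclusion}

For convex differentiable costs, the sufficient condition for service chain forwarding and offloading follows from the tangent inequality, a comparison of two averages, and the adjoint equations \eqref{eq:traffic} and \eqref{eq:marginal}.
The resulting bound \eqref{eq:support} holds across input rates, and so also covers congestion control with concave differentiable utilities.

\appendix[Infinite Marginal Costs]

A strategy may contain a closed loop that receives no traffic, and one may wish to assign the marginal cost $+\infty$ to states that lead into it.
We show that \eqref{eq:condition} excludes this when the graph is strongly connected, as it is in \cite{ZLY24}.

Suppose that $p$ takes values in $\mathbb R\cup\{+\infty\}$, that
$p_x=\sum_{j:\phi_{xj}>0}\phi_{xj}\delta_{xj}$ for all $x$, and that \eqref{eq:condition} holds.
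If $p_x=+\infty$, then some direction used at $x$ has $\delta_{xj}=+\infty$.
That direction is a minimizer, so $\delta_{xj'}=+\infty$ for every $j'\in J(x)$.
The prices are finite, so $p$ is infinite at every successor of $x$, and hence at every state reachable from $x$.
An exit is reachable, by performing the remaining tasks locally and then following a path to the destination.
But $p$ is zero at an exit, a contradiction.
Thus $p$ is real and Theorem~\ref{thm:main} applies.

\end{document}
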